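# Measure-independent eigenvalue gaps for dot-product kernels with rapidly decreasing coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Let $\Lambda_1\ge\Lambda_2\ge\cdots$ be the eigenvalues of the integral operator generated by a kernel $\sum b_n(x\cdot y)^n$ and an arbitrary finite positive measure on the sphere $S^m$ or the ball $B^m$, $m\ge2$. If $b_n>0$ and $\limsup b_{n+1}/b_n<1$, we prove that $\Lambda_i\le\Lambda_j/2$ whenever $i\ge j+Cj^{1-1/m}$, with $C$ independent of the measure. If $b_{n+1}/b_n=O(n^{-\delta})$ with $\delta>1/2$, we find the asymptotically sharp value of $C$ on the sphere: no measure has asymptotically larger multiplicities than the surface measure. For the Gaussian kernel on the ball, we give a necessary condition and a sufficient condition for a sequence to be a spectrum, up to a factor close to $1$. For large indices, they differ only by a factor $4$ in the length of the step.*

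**Keywords:** *sphere, integral operators, universal eigenvalue inequalities, multiplicity, dot product kernels, Gaussian kernel.*

## 1 Introduction

Let $X$ be a compact subset of the closed unit ball $B^d$ of $\mathbb R^d$ and let $\mu$ be a finite positive Borel measure on $X$. The main cases are the sphere $S^m\subset\mathbb R^{m+1}$ and the ball $B^m$. We study the operator

$$\mathcal K(f)(x)=\int_X K_b(x,y)f(y)\,d\mu(y),\qquad K_b(x,y)=\sum_{n=0}^\infty b_n(x\cdot y)^n,\tag{1}$$

on $L^2(\mu)$, where $b=\{b_n\}$ is a summable sequence of positive numbers. Its eigenvalues are written $\Lambda_1\ge\Lambda_2\ge\cdots$, with multiplicities, and are completed by zeros if the rank is finite. For a counting measure they are the eigenvalues of a kernel matrix. We will assume either

$$\limsup_{n\to\infty}\frac{b_{n+1}}{b_n}<1\tag{2}$$

or, for some $\delta>0$, the stronger condition

$$\frac{b_{n+1}}{b_n}=O(n^{-\delta}),\qquad(n\to\infty).\tag{3}$$

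The Gaussian kernel

$$\exp(-\|x-y\|^2/r)=e^{-\|x\|^2/r}\,e^{2x\cdot y/r}\,e^{-\|y\|^2/r},\qquad r>0,$$

is covered with $\delta=1$, because the outer factors can be absorbed into the measure.

Let $h_k$ be the dimension of the space of polynomials of degree at most $k$ restricted to $X$. Put $h_{-1}=0$ and $N_k=h_k-h_{k-1}$. Throughout, $m\ge2$ is an integer and $A$ is a constant such that

$$h_k\le A(k+1)^m,\qquad k\in\mathbb Z_+.\tag{4}$$

Such an $A$ exists whenever $X$ lies in an algebraic variety of dimension $m$. For $S^m$ and $B^m$, we define $k(j)$ by $h_{k(j)-1}<j\le h_{k(j)}$.

For the surface measure $\sigma_m$ on $S^m$, the spherical harmonics of degree $k$ share one eigenvalue $\lambda_k$, which is therefore repeated $N_k$ times. Azevedo and Menegatto ([5, 6]) proved that $\lambda_k\asymp b_k2^{-k}k^{-(m-1)/2}$ when (3) holds with $\delta>1/2$, extending the Gaussian case in [15]. Other regimes are treated in [17]. In this situation the spectrum is a staircase: it stays constant for $N_k$ indices and then drops by a factor of order $b_{k+1}/b_k$. The derivation depends entirely on rotation invariance, which the measures of learning theory and scattered data approximation seldom have.

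For arbitrary measures, the results known to us bound the size of the eigenvalues. Belkin ([9]) obtained $\Lambda_j\le C\exp(-cj^{1/d})$ for all probability measures on a bounded domain and a class of radial kernels containing the Gaussian. Altschuler and Parrilo ([1]) showed that low-rank approximation on a variety is governed by the dimension of the variety. Worst cases over all measures or designs are studied in [13, 18]. Such bounds do not compare $\Lambda_i$ with $\Lambda_j$, since both may lie far below the worst case. A staircase does appear for a fixed finite set of points in the limit of a flat kernel ([7]), but that description is not uniform in the points.

The purpose of this paper is to show that the steps of the staircase limit the spectrum of every measure. Under (2), we prove that

$$\Lambda_i\le\tfrac12\Lambda_j\qquad\text{whenever}\qquad i\ge j+Cj^{1-1/m},\tag{5}$$

with $C$ independent of $\mu$. On the sphere, under the hypothesis of [5], the step $Cj^{1-1/m}$ can be replaced by $(1+o(1))N_{k(j)}$, and the surface measure shows that this is optimal. For the Gaussian kernel on $B^m$ there is also a converse. With $k=k(j)$ and a small constant $c_0$:

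- every spectrum satisfies $\Lambda_{j+4N_k}\le c_0\Lambda_j/(k+1)$ beyond an index that does not depend on $\mu$;
- every positive nonincreasing sequence with $a_{j+N_k}\le c_0a_j/(k+1)$ for all $j$ is a spectrum, up to a factor close to $1$.

Inequality (5) is universal in the sense of the Payne–Pólya–Weinberger inequalities for the Laplacian ([16], see also [12]). From that theory we borrow the idea of multiplying by the coordinate functions and taking a trace. Our key estimate can be read as a quantitative analogue of Macaulay's bound on the growth of Hilbert functions ([14]). Its proof uses Arveson's identities for the $d$-shift ([4]) and the variational formula for parallel sums ([2]).

The key estimate is in Section 2, the eigenvalue inequalities are in Section 3, and the converse is in Section 4. Section 5 contains applications to effective dimension and interpolation, and examples showing what happens without (2).

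## 2 Shifting the coefficients of the kernel

Write $b'=\{b_{n+1}\}$ and $b^{(s)}=\{b_{n+s}\}$, so that $K_b=b_0+(x\cdot y)K_{b'}$. In this section, we compare the *effective dimension*

$$D_b(t)=\sum_{j=1}^\infty\frac{\Lambda_j}{\Lambda_j+t},\qquad t>0,$$

with the same quantity for $b'$ and the same measure. Multiplying a general kernel by $x\cdot y$ can multiply its rank by $d$. We will see that, for dot product kernels, the effective dimension grows only by a term of lower order.

All function spaces are real. By the multinomial theorem, $K_b$ is the reproducing kernel on $B^d$ of the space $\mathcal F_b$ of power series in which the monomials are orthogonal and

$$\|x^\alpha\|^2=\frac{\alpha!}{|\alpha|!\,b_{|\alpha|}}.$$

Let $H_b$, with norm $\|\cdot\|_b$, be the reproducing kernel Hilbert space of $K_b$ on $X$. Restriction from $\mathcal F_b$ to $H_b$ is a contraction, and its adjoint is an isometry that sends each function to an extension of it ([3]). If $J:H_b\to L^2(\mu)$ is the natural map, then $\mathcal K=JJ^*$. Hence the trace class operator $J^*J$ has the same nonzero eigenvalues as $\mathcal K$.

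**Lemma 2.1** *Multiplication by $x_p$ defines a bounded operator $M_p:H_{b'}\to H_b$, $p=1,\dots,d$. The operator $I-\sum_pM_pM_p^*$ is a positive contraction of rank at most one. Moreover,*

$$\sum_{p=1}^dM_p^*M_p\le I+E\tag{6}$$

*for a positive compact operator $E$ whose eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ satisfy $\gamma_j\le(d-1)/(k+1)$ whenever $j>h_{k-1}$.*

**Proof** If $|\alpha|=n$, the squared norm of $x_px^\alpha$ in $\mathcal F_b$ is $(\alpha_p+1)/(n+1)$ times the squared norm of $x^\alpha$ in $\mathcal F_{b'}$. Summing over $p$ gives

$$\sum_p\|x_p\phi\|_{\mathcal F_b}^2=\langle(I+E_0)\phi,\phi\rangle_{\mathcal F_{b'}},\qquad\phi\in\mathcal F_{b'},$$

where $E_0$ multiplies homogeneous polynomials of degree $n$ by $(d-1)/(n+1)$.

Let $R:\mathcal F_{b'}\to H_{b'}$ be the restriction map. Since $x_pR^*f$ extends $x_pf$, the operators $M_p$ are bounded and (6) holds with $E=RE_0R^*$. The degrees below $k$ contribute to $E$ an operator of rank at most $h_{k-1}$. The remaining degrees contribute an operator of norm at most $(d-1)/(k+1)$. This proves the bound on $\gamma_j$.

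Finally, $M_p^*K_b(\cdot,y)=y_pK_{b'}(\cdot,y)$. Thus $I-\sum_pM_pM_p^*$ sends every $K_b(\cdot,y)$ to the constant $b_0$, and has rank at most one. Its quadratic form at $\sum_ic_iK_b(\cdot,y_i)$ equals $b_0(\sum_ic_i)^2$, so it is positive. It is clearly at most $I$. ∎

The operators in the lemma do not involve the measure. This is why the next estimate holds uniformly in $\mu$.

**Theorem 2.2** *Let $E$ be any positive compact operator satisfying (6), with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$. For every $\mu$, every $t>0$ and every $u\ge D_{b'}(t)$,*

$$D_b(t)\le u+1+\sum_{j=1}^{\lceil u\rceil}\gamma_j.$$

**Proof** Replacing $\mu$ by $\mu/t$, we may take $t=1$. For a bounded positive operator $S$, completing the square gives

$$\langle S(I+S)^{-1}f,f\rangle=\min_g\big\{\langle S(f-g),f-g\rangle+\|g\|^2\big\}.\tag{7}$$

Let $T$ and $T'$ represent the form $\int f^2d\mu$ on $H_b$ and $H_{b'}$, respectively. Put

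$$F=T(I+T)^{-1},\qquad G=I+E,\qquad T_1=G^{-1/2}T'G^{-1/2},\qquad F_1=T_1(I+T_1)^{-1}.$$

Then $\operatorname{tr}F=D_b(1)$. Since $\|G^{-1/2}\|\le1$, each eigenvalue of $T_1$ is at most the corresponding eigenvalue of $T'$. Hence $\operatorname{tr}F_1\le u$.

Take $f,g\in H_{b'}$ and apply (7) to $T$ and $x_pf$, with $x_pg$ as a competitor. Since $\sum_px_p^2\le1$ on $X$, inequality (6) gives

$$\sum_p\langle FM_pf,M_pf\rangle\le\sum_p\int_Xx_p^2(f-g)^2d\mu+\sum_p\|x_pg\|_b^2\le\langle T'(f-g),f-g\rangle+\langle Gg,g\rangle.$$

By (7), applied to $T_1$ and $G^{1/2}f$, the minimum of the right-hand side over $g$ is $\langle F_1G^{1/2}f,G^{1/2}f\rangle$. Therefore

$$\sum_pM_p^*FM_p\le G^{1/2}F_1G^{1/2}.$$

We take traces. As $0\le F\le I$, Lemma 2.1 yields

$$\operatorname{tr}F-1\le\operatorname{tr}\Big(F\sum_pM_pM_p^*\Big)\le\operatorname{tr}F_1+\operatorname{tr}(EF_1).$$

In an orthonormal basis of eigenvectors of $E$, the diagonal entries of $F_1$ lie in $[0,1]$ and add up to at most $u$. Consequently, $\operatorname{tr}(EF_1)\le\gamma_1+\dots+\gamma_{\lceil u\rceil}$. ∎

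On $S^m$, Lemma 2.1 has the numerator $d-1=m$, whereas the sharp constant requires $m-1$. To obtain it we use the eigenvalue formula of [5]. For the surface measure, the eigenvalue on the space $\mathcal H_k$ of spherical harmonics of degree $k$ is

$$\lambda_k(b)=C_m\sum_{s=0}^\infty b_{k+2s}\,c_{k,s},\qquad c_{k,s}=\frac{(2s+k)!\,\Gamma(s+1/2)}{2^k(2s)!\,\Gamma(s+k+(m+1)/2)},\tag{8}$$

where $C_m>0$ depends only on $m$. The spaces $\mathcal H_k$ form an orthogonal decomposition of $H_b$, and $\|Y\|_b^2=\|Y\|_{L^2(\sigma_m)}^2/\lambda_k(b)$ for $Y\in\mathcal H_k$. Set

$$\varepsilon_l=\sup_{n\ge l}\frac{b_{n+1}}{b_n},\qquad q_k=\frac{k}{2k+m-1}.$$

The quotient $c_{k+1,s}/c_{k,s}=(2s+k+1)/(2s+2k+m+1)$ lies in $[q_{k+1},1]$. It follows that

$$q_{k+1}\lambda_k(b')\le\lambda_{k+1}(b)\le\varepsilon_k\lambda_k(b).\tag{9}$$

**Lemma 2.3** *Let $X=S^m$ and assume (3) with $\delta>1/2$. There is a sequence $\omega_k\to0$ with the following property. For $b$, and for each $b^{(s)}$ in place of $b$, inequality (6) holds with a positive compact operator $E$ such that $\gamma_1\le m$ and*

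$$\gamma_j\le\frac{m-1+\omega_k}{k},\qquad j>h_{k-1},\quad k\ge1.$$

**Proof** The self-adjoint operator $\sum_pM_p^*M_p$ commutes with rotations, so it acts on $\mathcal H_k$ as a scalar $g_k$. By Lemma 2.1, $g_k\le m+1$.

Let $Y$ be a homogeneous harmonic polynomial of degree $k\ge1$, with norm one in $L^2(\sigma_m)$. The polynomial

$$x_pY-\frac{\|x\|^2\,\partial_pY}{2k+m-1}$$

is harmonic. So, on the sphere, $x_pY\in\mathcal H_{k+1}\oplus\mathcal H_{k-1}$, and its second component is $\partial_pY/(2k+m-1)$. We have

$$\int_{S^m}\|\nabla Y\|^2d\sigma_m=k^2+k(k+m-1)=k(2k+m-1).$$

Hence the squared $L^2$ norms of the second components add up to $q_k$, and those of the first components add up to $1-q_k$. Using (9) and $q_k\le q_{k+1}$, we find

$$g_k=\lambda_k(b')\Big(\frac{1-q_k}{\lambda_{k+1}(b)}+\frac{q_k}{\lambda_{k-1}(b)}\Big)\le\frac{1-q_k}{q_{k+1}}+\varepsilon_{k-1}^2=1+\frac{m-1}{k}+O(k^{-2})+O(k^{-2\delta}).$$

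The error terms are $o(1/k)$ because $\delta>1/2$. Shifting $b$ does not increase $\varepsilon_{k-1}$, so the same bound serves all $b^{(s)}$. It remains to let $E$ act on $\mathcal H_k$ as $\max\{g_k-1,0\}$. ∎

Put $v=2/m!$ for $S^m$ and $v=1/m!$ for $B^m$. In both cases $h_k$ is a polynomial in $k$ with leading term $vk^m$. Thus

$$v^{1/m}k(j)=j^{1/m}+O(1),\qquad N_{k(j)}\sim mv^{1/m}j^{1-1/m},\qquad(j\to\infty).\tag{10}$$

**Corollary 2.4** *There are constants $\kappa>0$ and $u_0\ge1$ such that*

$$D_{b^{(s)}}(t)^{1/m}\le\max\{D_{b^{(s+1)}}(t),u_0\}^{1/m}+\kappa\tag{11}$$

*for all $\mu$, $t>0$ and $s\in\mathbb Z_+$. One may take $u_0=1$ and $\kappa=\kappa(A,d,m)$. If $X=B^m$, or if $X=S^m$ and (3) holds with $\delta>1/2$, one may take any $\kappa>v^{1/m}$, with a suitable $u_0$.*

**Proof** We have $(u^{1/m}+\kappa)^m\ge u+m\kappa u^{1-1/m}$. By Theorem 2.2, it is enough to show that

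$$1+\sum_{j=1}^{\lceil u\rceil}\gamma_j\le m\kappa u^{1-1/m},\qquad u\ge u_0,$$

uniformly in $s$. In Lemma 2.1, choose the largest $k\ge0$ with $Ak^m<j$. By (4), this gives $\gamma_j\le(d-1)(A/j)^{1/m}$, and the first claim follows because $m\ge2$.

In the two special cases, we use Lemma 2.1 or Lemma 2.3 with $k=k(j)$. This gives $\gamma_j\le m$ and $\gamma_j\le(1+o(1))(m-1)(v/j)^{1/m}$. The sum is then at most $(1+o(1))mv^{1/m}u^{1-1/m}$ as $u\to\infty$. ∎

## 3 Estimates for ratios of eigenvalues

When the coefficients decrease rapidly, shifting them makes the kernel smaller, apart from a term of finite rank. The proposition below combines this fact with (11).

**Proposition 3.1** *Let $\kappa$ and $u_0$ be as in (11). Let $l,s,j$ be positive integers, let $Q\ge4$, and suppose that $\varepsilon_l^s\le1/Q$. Put*

$$L=h_{l-1}+u_0,\qquad\kappa_Q=\frac{\kappa}{1-(2/Q)^{1/m}},\qquad W_0=\big((j+2L)^{1/m}+\kappa_Qs\big)^m.$$

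*Then, for every $\mu$,*

$$\Lambda_i\le Q^2\varepsilon_l^s\Lambda_j\qquad\text{whenever}\qquad i-j>(1+1/Q)(W_0-j).$$

**Proof** Write $\rho=\varepsilon_l^s$. For $n\ge l$ we have $b_{n+s}\le\rho b_n$. So the operator generated by $b^{(s)}$ is at most $\rho\mathcal K$ plus a positive operator of rank at most $h_{l-1}$. The min-max principle gives $D_{b^{(s)}}(\rho t)\le D_b(t)+h_{l-1}$. Applying (11) $s$ times, we obtain

$$D_b(\rho t)\le\Psi(D_b(t)),\qquad\Psi(u):=\big((u+L)^{1/m}+\kappa s\big)^m.$$

By the binomial theorem, $\Psi(u)-u$ is increasing.

We may assume $\Lambda_j>0$. Take $t=Q\Lambda_j$ and define

$$U=j+\sum_{n>j}\frac{\Lambda_n}{\Lambda_n+t},\qquad W=j+\sum_{n>j}\frac{\Lambda_n}{\Lambda_n+\rho t}.$$

Since $\rho\le1$ and $D_b(t)\le U$,

$$W-U\le D_b(\rho t)-D_b(t)\le\Psi(U)-U.$$

In other words,

$$W^{1/m}\le(U+L)^{1/m}+\kappa s.\tag{12}$$

Let $\beta=2/Q\le1/2$. For $n>j$ we have $(\Lambda_n+\rho t)/(\Lambda_n+t)\le1/Q+\rho\le\beta$. Hence $U-j\le\beta(W-j)$. With $z=(j+2L)^{1/m}$, this implies

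$$U+L\le(1-\beta)z^m+\beta W.$$

Suppose that $W=(z+y)^m$ with $y>0$. Since $\beta\le\beta^{n/m}$ for $1\le n\le m$, the binomial theorem gives

$$(1-\beta)z^m+\beta W\le(z+\beta^{1/m}y)^m.$$

Now (12) yields $y\le\beta^{1/m}y+\kappa s$, that is, $W\le W_0$. The same conclusion is trivial if $W\le z^m$.

Finally, let $i>j$ and $\Lambda_i>Q^2\rho\Lambda_j=Q\rho t$. Each of the first $i-j$ terms of the sum in $W$ then exceeds $Q/(Q+1)$. Therefore $i-j\le(1+1/Q)(W_0-j)$. ∎

Our first main result applies to every set $X$ satisfying (4).

**Theorem 3.2** *Assume (2). There is a constant $C$, depending only on $b$, $A$, $d$ and $m$, such that for every $\mu$ and every $j\ge1$,*

$$\Lambda_i\le\tfrac12\Lambda_j,\qquad i\ge j+Cj^{1-1/m}.$$

*If (3) holds for some $\delta>0$, then $C$ can be chosen so that $\Lambda_i\le\Lambda_j/(2j)$ in the same range.*

**Proof** We use Proposition 3.1 with $u_0=1$ and $Q=4$. Fix $l$ with $\varepsilon_l<1$, and then $s$ with $16\varepsilon_l^s\le1/2$. Since $W_0-j=O(j^{1-1/m})$, the first assertion follows.

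Under (3), take $l=\lceil j^{(m-1)/m^2}\rceil$ and fix $s$ with $s\delta(m-1)/m^2>1$. By (4), $L=O(j^{1-1/m})$, so again $W_0-j=O(j^{1-1/m})$. Also $16\varepsilon_l^s\le1/(2j)$ for $j\ge j_0$, where $j_0$ does not depend on $\mu$. For $j<j_0$, we apply the first assertion a bounded number of times and enlarge $C$. ∎

The second main result identifies the constants. Part (i) concerns a bounded number of steps, and part (ii) concerns long ranges of indices.

**Theorem 3.3** *Let $X=S^m$ and assume (3) with $\delta>1/2$, or let $X=B^m$ and assume (3) with $\delta>0$. Fix $\eta\in(0,1)$.*

*(i) Let $s$ be a positive integer and $0<\theta<\delta(1-1/m)$. There is $j_0$ such that, for every $\mu$ and every $j\ge j_0$,*

$$\Lambda_i\le k(j)^{-s\theta}\Lambda_j,\qquad i\ge j+(s+\eta)N_{k(j)}.$$

*(ii) There is $i_0$ such that, for every $\mu$ and every $j\ge1$,*

$$\Lambda_i\le k(i)^{-(1-\eta)\delta(k(i)-k(j))}\Lambda_j,\qquad i\ge\max\{i_0,(1+\eta)j\}.$$

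**Proof** By Corollary 2.4, we can fix $\kappa$, $u_0$ and $Q$ with $Q$ as large as we wish and $\kappa_Q$ as close to $v^{1/m}$ as we wish.

(i) Arrange that $(1+1/Q)\kappa_Qs<(s+\eta)v^{1/m}$. Choose $\zeta$ with $\theta/\delta<\zeta<1-1/m$ and take $l=\lceil k(j)^\zeta\rceil$. Then $L=o(j^{1-1/m})$, and so

$$W_0-j\sim m\kappa_Qs\,j^{1-1/m}.$$

By (10), we have $(1+1/Q)(W_0-j)<(s+\eta)N_{k(j)}$ for large $j$. Since $\zeta\delta>\theta$, we also have $Q^2\varepsilon_l^s\le k(j)^{-s\theta}$ for large $j$. Proposition 3.1 now applies.

(ii) Arrange that $Q\ge4/\eta$ and $(1-\eta/2)\kappa_Q\le(1-\eta/3)v^{1/m}$. Take

$$s=\lfloor(1-\eta/2)(k(i)-k(j))\rfloor,\qquad l=\lceil k(i)/\log k(i)\rceil,\qquad y=i^{1/m}-j^{1/m}.$$

As $i\ge(1+\eta)j$, the quotient $y/i^{1/m}$ is bounded below by a positive constant. Moreover, $L=o(i)$. For large $i$, (10) therefore gives

$$W_0^{1/m}\le j^{1/m}+(2L)^{1/m}+(1-\eta/3)y+O(1)\le j^{1/m}+(1-\eta/4)y.$$

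By convexity, $W_0-j\le(1-\eta/4)(i-j)$. Since $(1+1/Q)(1-\eta/4)<1$, Proposition 3.1 gives $\Lambda_i\le Q^2\varepsilon_l^s\Lambda_j$. The assertion follows because $\varepsilon_l\le k(i)^{-\delta+o(1)}$ and $s\to\infty$ as $i\to\infty$, uniformly in $j$. ∎

**Corollary 3.4** *Under the assumptions of Theorem 3.3, a nonzero eigenvalue $\Lambda_j$ has multiplicity at most $(1+o(1))N_{k(j)}$ as $j\to\infty$, uniformly in $\mu$. On $S^2$, for example, the bound is $(2+o(1))\sqrt j$.*

**Proof** Let $j'\le j$ be the first index with $\Lambda_{j'}=\Lambda_j$. If $j'\ge j_0$, apply Theorem 3.3(i) at $j'$ with $s=1$, and note that $N_k$ increases with $k$. Otherwise, Theorem 3.2 bounds the multiplicity by a constant. ∎

For $\mu=\sigma_m$, inequality (9) shows that $\Lambda_j=\lambda_{k(j)}(b)$ for large $j$. So the surface measure attains the bound of Corollary 3.4, and $1+\eta$ cannot be replaced by $1-\eta$ in the case $s=1$ of Theorem 3.3(i).

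Suppose in addition that $b_{n+1}/b_n\asymp n^{-\delta}$. For the surface measure, the asymptotic formula of [5] gives

$$\log(\Lambda_j/\Lambda_i)=\delta\,(k(i)-k(j))\log k(i)+O(k(i)).$$

Thus the exponent in part (ii) is also optimal on the sphere. In part (i), the length of the step is optimal, but we do not know whether every $\theta<\delta$ is admissible.

## 4 Prescribing the eigenvalues of the Gaussian kernel

Consider the Gaussian kernel on $B^m$. Theorem 3.3(i), with $s=3$ and $\theta=2/5$, shows that for each $c_0>0$ there is $j_0$ such that every measure satisfies

$$\Lambda_{j+4N_{k(j)}}\le\frac{c_0}{k(j)+1}\,\Lambda_j,\qquad j\ge j_0.$$

We now prove that the same condition, imposed for all $j$ and without the factor $4$, is sufficient. The construction uses Newton interpolation on a grid built from a variant of the van der Corput sequence.

**Theorem 4.1** *Let $r,\eta>0$. There is $c_0=c_0(m,r,\eta)>0$ with the following property. If $\{a_j\}$ is a nonincreasing sequence of positive numbers and*

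$$a_{j+N_{k(j)}}\le\frac{c_0}{k(j)+1}\,a_j,\qquad j\ge1,$$

*then there is a finite positive measure on $B^m$ for which the eigenvalues of the kernel $\exp(-\|x-y\|^2/r)$ satisfy*

$$(1+\eta)^{-1}a_j\le\Lambda_j\le(1+\eta)a_j,\qquad j\ge1.$$

**Proof** It suffices to treat $K_b(x,y)=e^{c\,x\cdot y}$ with $c=2/r$. An orthonormal basis of $H_b$ is given by $\varphi_\alpha(x)=\prod_p\varphi_{\alpha_p}(x_p)$, where $\varphi_n(z)=\sqrt{c^n/n!}\,z^n$.

*Step 1: indexing.* List the multi-indices by increasing degree, and lexicographically within each degree. Let $j(\alpha)$ be the position of $\alpha$, and put $a_\alpha=a_{j(\alpha)}$. Adding a unit vector $\mathbf e_p$ preserves this order, so $j(\alpha+\mathbf e_p)\ge j(\alpha)+N_{|\alpha|}$. Since $k(j(\alpha))=|\alpha|$, the hypothesis gives $a_{\alpha+\mathbf e_p}\le c_0a_\alpha/(\alpha_p+1)$. Hence

$$\frac{a_\beta}{a_\alpha}\le c_0^{|\beta-\alpha|}\frac{\alpha!}{\beta!}\qquad\text{if }\beta\ge\alpha\text{ coordinatewise}.\tag{13}$$

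*Step 2: nodes.* Let $n_0,n_1,\dots$ be the binary digits of $n\in\mathbb Z_+$. For a small $\tau>0$, define

$$\xi_n=\tau\sum_{\nu=0}^\infty(-1)^{n_\nu}3^{-\nu}.$$

Clearly $|\xi_n|\le3\tau/2$. Since $|\sum_{i<n}(-1)^{i_\nu}|\le2^\nu$, we also have $|\sum_{i<n}\xi_i|\le3\tau$.

If $2^\nu$ is the largest power of $2$ dividing $n-i\ne0$, then the digits of $n$ and $i$ first differ at position $\nu$. Therefore $|\xi_n-\xi_i|\ge\tau3^{-\nu}$. The exponent of $2$ in $s!$ is at most $s$, so

$$\prod_{i=n-s}^{n-1}|\xi_n-\xi_i|\ge(\tau/3)^s,\qquad0\le s\le n.\tag{14}$$

*Step 3: the Newton polynomials in $H_b$.* Put

$$\psi_n(z)=\sqrt{c^n/n!}\prod_{i<n}(z-\xi_i),\qquad\psi_\alpha(x)=\prod_p\psi_{\alpha_p}(x_p).$$

Let $n\ge1$. For complex $w$ we have $|1-w|\le\exp(-\operatorname{Re}w+|w|^2/2)$. Thus, on the circle $|z|=1/(\tau\sqrt n)$,

$$\Big|\prod_{i<n}(1-\xi_iz)\Big|\le e^{3+9/8}\le e^5.$$

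By Cauchy's estimate, the coefficient of $z^s$ in this product has modulus at most $e^5(\tau\sqrt n)^s$. Also $n!/(n-s)!\ge(n!)^{s/n}\ge(n/e)^s$. It follows that

$$\psi_n=\varphi_n+\sum_{s=1}^nt_{n,s}\,\varphi_{n-s},\qquad|t_{n,s}|\le e^5(\tau\sqrt{ce})^s.$$

The map $\varphi_n\mapsto\psi_n$ is therefore the identity plus a sum of weighted shifts whose norms add up to $O(\tau)$. Its $m$-fold tensor power $V:\varphi_\alpha\mapsto\psi_\alpha$ satisfies $\|V-I\|=O(\tau)$ as $\tau\to0$.

*Step 4: the Newton polynomials in $L^2(\mu)$.* For small $\tau$, the points $z_\beta=(\xi_{\beta_1},\dots,\xi_{\beta_m})$ lie in $B^m$. They are distinct, and $\psi_\beta(z_\beta)\ne0$. Define

$$\mu=\sum_\beta\frac{a_\beta}{\psi_\beta(z_\beta)^2}\,\delta_{z_\beta}.$$

We identify $L^2(\mu)$ with $\ell^2$ through the unitary map $f\mapsto\{\sqrt{a_\beta}\,f(z_\beta)/\psi_\beta(z_\beta)\}_\beta$. It sends $\psi_\alpha$ to $\sqrt{a_\alpha}\,\{G_{\beta\alpha}\}_\beta$, where

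$$G_{\beta\alpha}=\sqrt{\frac{a_\beta}{a_\alpha}}\;\frac{\psi_\alpha(z_\beta)}{\psi_\beta(z_\beta)}.$$

We have $G_{\alpha\alpha}=1$, and $G_{\beta\alpha}=0$ unless $\beta\ge\alpha$. For $\beta\ge\alpha$, inequality (14) gives

$$\Big|\frac{\psi_\alpha(z_\beta)}{\psi_\beta(z_\beta)}\Big|\le\sqrt{\frac{\beta!}{\alpha!}}\,\Big(\frac{3}{\tau\sqrt c}\Big)^{|\beta-\alpha|}.$$

Together with (13), this yields $|G_{\beta\alpha}|\le\vartheta^{|\beta-\alpha|}$, where $\vartheta=3\sqrt{c_0/c}\,/\tau$. If $\vartheta<1$, summing over the values of $\beta-\alpha$ gives

$$\|G-I\|\le(1-\vartheta)^{-m}-1.$$

In particular, $\psi_0=1$ belongs to $L^2(\mu)$, so $\mu$ is finite.

*Step 5: conclusion.* The natural map $J:H_b\to L^2(\mu)$ equals $G\operatorname{diag}(\sqrt{a_\alpha})V^{-1}$. Its squared singular values are the $\Lambda_j$. Hence

$$\frac{a_j}{\|G^{-1}\|^2\|V\|^2}\le\Lambda_j\le\|G\|^2\|V^{-1}\|^2a_j.$$

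Choosing first $\tau$ and then $c_0$ small completes the proof. ∎

The sequence $a_j=c_0^{k(j)}/k(j)!$ is admissible and is constant on blocks of length $N_k$. So the step in the case $s=1$ of Theorem 3.3(i) is optimal on the ball as well.

## 5 Applications and examples

Error estimates for kernel methods often require the tail of the spectrum to be controlled by its first term. Under (2), this needs no hypothesis on the measure.

**Corollary 5.1** *Assume (2), and let $n(t)$ be the number of eigenvalues larger than $t>0$. There is a constant $C_1$, independent of $\mu$, $j$ and $t$, such that*

$$\sum_{i\ge j}\Lambda_i\le C_1j^{1-1/m}\Lambda_j,\qquad|D_b(t)-n(t)|\le C_1(1+n(t))^{1-1/m}.$$

**Proof** With $C$ as in Theorem 3.2, put $j_0=j$ and $j_{\nu+1}=j_\nu+\lceil Cj_\nu^{1-1/m}\rceil$. Then $\Lambda_{j_\nu}\le2^{-\nu}\Lambda_j$ and

$$j_\nu^{1/m}\le j^{1/m}+(C+1)\nu.\tag{15}$$

Summing over the blocks $j_\nu\le i<j_{\nu+1}$ proves the first inequality.

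For $n=n(t)$, we have

$$-\sum_{i\le n}\frac{t}{\Lambda_i}\le D_b(t)-n\le\sum_{i>n}\frac{\Lambda_i}{t}.$$

The right-hand side is controlled by the first inequality, because $\Lambda_{n+1}\le t$. On the left, every term is less than $1$, and the terms are at least halved each time $i$ decreases by $\lceil Cn^{1-1/m}\rceil$. ∎

For a finite set $Z\subset X$, let $\Pi_Z$ be the orthogonal projection of $H_b$ onto the span of $\{K_b(\cdot,z):z\in Z\}$. Thus $\Pi_Zf$ is the kernel interpolant of $f$. On the unit ball of $H_b$, the smallest worst-case error in $L^2(\mu)$ attainable from $j$ arbitrary linear measurements is $\Lambda_{j+1}^{1/2}$.

For general kernels, the result of [11] bounds the squared error from a constant multiple of $j$ function values by $j^{-1}\sum_{i>j}\Lambda_i$. In our setting, $(1+o(1))j$ values already match the best $j$ measurements. The proof combines Theorem 3.2 with the volume sampling argument of [8, 10].

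**Corollary 5.2** *Assume (3) with some $\delta>0$. There is a constant $C_2$ with the following property. For every $\mu$ and $j\ge1$, some set $Z\subset\operatorname{supp}\mu$ with at most $j+C_2j^{1-1/m}$ points satisfies*

$$\int_X\|(I-\Pi_Z)K_b(\cdot,x)\|_b^2\,d\mu(x)\le\Lambda_{j+1}.\tag{16}$$

*In particular, $\|f-\Pi_Zf\|_{L^2(\mu)}\le\Lambda_{j+1}^{1/2}\|f\|_b$ for all $f\in H_b$.*

**Proof** Apply the second part of Theorem 3.2 $\nu$ times, starting at $j+1$, and call the resulting index $n+1$. Then $\Lambda_{n+1}\le(2j)^{-\nu}\Lambda_{j+1}$, while $n+1=O(\nu^mj)$ by (15). By Corollary 5.1, we can fix $\nu\ge2$, independent of $j$ and $\mu$, such that

$$(n+1)\sum_{i>n}\Lambda_i\le\Lambda_{j+1},\qquad n\le j+C_2j^{1-1/m}.$$

If $\mathcal K$ has rank smaller than $n$, replace $n$ by the rank. Both inequalities persist.

Let $e_n>0$ be the $n$th elementary symmetric function of the eigenvalues. For $Z=(z_1,\dots,z_n)$, write $\Delta(Z)=\det[K_b(z_i,z_l)]$. Fredholm's formula and the Gram determinant formula give

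$$\int\Delta\,d\mu^{\otimes n}=n!\,e_n,\qquad\Delta(Z,x)=\Delta(Z)\,\|(I-\Pi_Z)K_b(\cdot,x)\|_b^2.$$

So the average of the integral in (16), with respect to the probability measure proportional to $\Delta\,d\mu^{\otimes n}$, is $(n+1)e_{n+1}/e_n$. Removing the largest index from each term of $e_{n+1}$ shows that $e_{n+1}\le e_n\sum_{i>n}\Lambda_i$. Hence some $Z$ satisfies (16). The last assertion follows from the reproducing property and the Cauchy–Schwarz inequality. ∎

**Example 5.3 (Gaussian kernel matrices)** Fix $r>0$ and let $\mu$ be the counting measure of any finite subset of $S^m$ or $B^m$. The left-hand side of (16) is then the trace norm of the error in a Nyström approximation. Thus the Gaussian kernel matrix has at most $j+C_2j^{1-1/m}$ columns whose Nyström error in trace norm does not exceed the operator norm error of the best approximation of rank $j$. The constant depends only on $m$ and $r$, and not on the number or the separation of the points.

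**Example 5.4 (Slowly decreasing coefficients)** If $b_n^{1/n}\to1$, then (5) fails already for $\sigma_m$. To see this, note that

$$c_{k,s}\ge c_{0,s}\Big(\frac{2s}{2s+2k+m}\Big)^k,\qquad c_{0,s}\sim s^{-m/2}.$$

Keeping in (8) only the term $s=\nu k$, for a fixed integer $\nu$, gives $\liminf_k\lambda_k(b)^{1/k}\ge\nu/(\nu+1)$. As $\nu$ is arbitrary, $\Lambda_{h_k}\ge e^{-o(k)}$. On the other hand, (5) would force $\Lambda_{h_k}$ to decay exponentially in $k$. Consequently, when $\lim b_{n+1}/b_n$ exists, (5) holds for all measures on $S^m$ if and only if that limit is less than $1$.

**Example 5.5 (Exponential kernel)** Without (2), there may be no restriction at all on any finite part of the spectrum after $\Lambda_1$. The kernel

$$e^{-\arccos(x\cdot y)}=e^{-\pi/2}e^{\arcsin(x\cdot y)},\qquad x,y\in S^m,$$

has positive summable coefficients. Let $a_1\ge\dots\ge a_n>0$ be arbitrary. Choose points $x_1,\dots,x_n$ on a geodesic ray from $x_0$, at distances $\theta_i=\tau^i$. Give them masses $w_i=a_i/(2\theta_i)$, and give $x_0$ the mass $w_0$.

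Inverting the weighted kernel matrix shows that, as $w_0\to\infty$, the eigenvalues $\Lambda_2,\dots,\Lambda_{n+1}$ tend to those of the Schur complement

$$\Big[\sqrt{w_iw_l}\,\big(e^{-|\theta_i-\theta_l|}-e^{-\theta_i-\theta_l}\big)\Big]_{i,l=1}^n.$$

As $\tau\to0$, the expression in parentheses is asymptotic to $2\min\{\theta_i,\theta_l\}$, so this matrix tends to $\operatorname{diag}(a_1,\dots,a_n)$. In particular, no index $i$ satisfies $\Lambda_i\le\Lambda_2/2$ for all measures.

## References

[1] J. M. Altschuler, P. A. Parrilo, Kernel approximation on algebraic varieties, arXiv:2106.02755.

[2] W. N. Anderson, G. E. Trapp, Shorted operators II, *SIAM J. Appl. Math.* 28 (1975), 60–71.

[3] N. Aronszajn, Theory of reproducing kernels, *Trans. Amer. Math. Soc.* 68 (1950), 337–404.

[4] W. Arveson, Subalgebras of $C^*$-algebras III: multivariable operator theory, *Acta Math.* 181 (1998), 159–228.

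[5] D. Azevedo, V. A. Menegatto, Eigenvalues of dot-product kernels on the sphere, *Proceeding Series of the Brazilian Society of Applied and Computational Mathematics* 3 (2015), no. 1.

[6] D. Azevedo, V. A. Menegatto, Sharp estimates for eigenvalues of integral operators generated by dot product kernels on the sphere, *J. Approx. Theory* 177 (2014), 57–68.

[7] S. Barthelmé, K. Usevich, Spectral properties of kernel matrices in the flat limit, arXiv:1910.14067.

[8] A. Belhadji, R. Bardenet, P. Chainais, Kernel interpolation with continuous volume sampling. In: Proceedings of the 37th International Conference on Machine Learning, 2020.

[9] M. Belkin, Approximation beats concentration? An approximation view on inference with smooth radial kernels. In: Proceedings of the 31st Conference on Learning Theory, 2018.

[10] A. Deshpande, L. Rademacher, S. Vempala, G. Wang, Matrix approximation and projective clustering via volume sampling, *Theory Comput.* 2 (2006), 225–247.

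[11] M. Dolbeault, D. Krieg, M. Ullrich, A sharp upper bound for sampling numbers in $L_2$, *Appl. Comput. Harmon. Anal.* 63 (2023), 113–134.

[12] E. M. Harrell, J. Stubbe, On trace identities and universal eigenvalue estimates for some partial differential operators, *Trans. Amer. Math. Soc.* 349 (1997), 1797–1809.

[13] D. Janz, A. Akhavan, A. B. Tsybakov, Maximum effective dimension and information gain, arXiv:2608.24450.

[14] F. S. Macaulay, Some properties of enumeration in the theory of modular systems, *Proc. London Math. Soc.* (2) 26 (1927), 531–555.

[15] H. Q. Minh, P. Niyogi, Y. Yao, Mercer's theorem, feature maps, and smoothing. In: Proceedings of the 19th Conference on Learning Theory, 2006.

[16] L. E. Payne, G. Pólya, H. F. Weinberger, On the ratio of consecutive eigenvalues, *J. Math. and Phys.* 35 (1956), 289–298.

[17] M. Scetbon, Z. Harchaoui, A spectral analysis of dot-product kernels, arXiv:2002.12640.

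[18] R. Takhanov, On the intrinsic dimensions of data in kernel learning, arXiv:2601.16139.
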